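# THE LOÈVE-KARHUNEN EXPANSION AS AN ENTROPY MINIMIZER FOR FINITE SAMPLES OF GAUSSIAN SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Watanabe proved that the Loève-Karhunen (L-K) basis minimizes the entropy of the squared expansion coefficients after these have been averaged over the whole ensemble. For centered Gaussian ensembles we remove the averaging. Take any finite number of independent signals, possibly just one, and consider the random distribution of their energy over an orthonormal basis. We prove that the L-K basis minimizes its expected Rényi entropy of every positive order. It also minimizes every positive exponential moment of its Shannon entropy multiplied by the total energy. In finite dimension Watanabe's theorem is the limit of large samples. Both results follow from one inequality: among centered Gaussian vectors with a given covariance spectrum, $E\exp\sum_i u(X_i^2)$ is smallest at a diagonal covariance if $u$ is continuous and concave, and largest there if $u$ is continuous and convex.

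## SECTION I. INTRODUCTION

A basis compresses a collection of signals well if their energy falls on few basis functions. Watanabe (ref 1) measured this by the entropy of the mean energies, and showed that the eigenfunctions of the autocorrelation operator make it smallest. His criterion describes an infinitely large collection. An encoder handles one signal, or a finite block of them, and the entropy it meets is a random variable. We ask whether the same basis is best for that random variable, both in the mean and in its large deviations.

For general ensembles it is not, as an example in section V shows. We prove that it is for Gaussian ensembles, in the senses stated in the abstract, with no restriction on the spectrum, the dimension or the sample size.

Earlier work comes from two directions. The first concerns the compression of individual Gaussian signals. If a cost is a sum of terms, each a concave function of one energy, then its mean depends only on the variances of the coefficients, and the majorization argument of ref 1 applies. Gao, Ji and Liu (ref 2) use this fact for threshold costs. Criteria that depend on the joint law of the coefficients are harder. Mallat and Zeitouni (ref 3) conjectured that the L-K basis minimizes the mean error left by the $k$ largest coefficients, and proved this for $k=1$. Approximate versions for all $k$ are due to Litvak and Tikhomirov (ref 4) and to ref 2. Rényi entropies and exponential moments also depend on the joint law, and for them we obtain exact optimality. We do not settle the conjecture of ref 3.

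The second direction is geometric, and contains the results closest to ours. Vaaler (ref 5) and Meyer and Pajor (ref 6) showed that coordinate subspaces give extremal sections of cubes and $\ell_p$ balls. Barthe, Guédon, Mendelson and Naor (ref 7) extended this to Gaussian averages of $\ell_p$ norms over a subspace. In our language they treat power costs when the covariance is an orthogonal projection. Their moment inequalities imply our Rényi statement for one real signal with such a covariance. Theorem 2 below allows every covariance and every continuous concave or convex cost. In particular it allows costs that are not monotone, which the Shannon entropy requires.

The proof uses heat-flow monotonicity, a familiar method for inequalities between products (ref 8). The new step is to run the flow on the successive spectral subspaces of the covariance, while taking a Moreau, or Hopf-Lax, minimum in the orthogonal directions.

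## SECTION II. INFORMATION COMPRESSION IN A FINITE SAMPLE

Let $H$ be a separable real or complex Hilbert space, such as $L^2(a,b)$. Let $f^{(1)},\dots,f^{(N)}$ be independent centered Gaussian elements of $H$ with a common autocorrelation operator $G\neq0$ of finite trace. In the complex case they are assumed circularly symmetric. For a complete orthonormal set $\psi=\{\psi_i\}$, put

$$c_i^{(\nu)}=\langle f^{(\nu)},\psi_i\rangle,\qquad z_i=\sum_{\nu=1}^N|c_i^{(\nu)}|^2,\qquad Z=\sum_i z_i,\qquad p_i=\frac{z_i}{Z}. \tag{1}$$

The total energy $Z$ does not depend on $\psi$. The Shannon and Rényi entropies of the sample are

$$S_1(\psi)=-\sum_i p_i\log p_i,\qquad S_\alpha(\psi)=\frac1{1-\alpha}\log\sum_i p_i^\alpha, \tag{2}$$

with $S_\infty=-\log\max_i p_i$. We also use the energy-weighted entropy

$$T(\psi)=Z\,S_1(\psi)=\sum_i z_i\log\frac{Z}{z_i}. \tag{3}$$

Let $\phi=\{\phi_j\}$ be an L-K basis, that is, a complete orthonormal set of eigenfunctions of $G$. List the positive eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, followed by zeros if there are only finitely many.

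It is convenient to use real coordinates. Put $d=N$ in the real case and $d=2N$ in the complex case. Let $X_i\in\mathbb R^d$ list the coefficients $c_i^{(\nu)}$, or their real and imaginary parts, so that

$$z_i=|X_i|^2. \tag{4}$$

Let $G_n$ be the compression of $G$ to the span of $\psi_1,\dots,\psi_n$. The vector $(X_1,\dots,X_n)$ is centered Gaussian. The eigenvalues of its covariance are those of $G_n$, halved in the complex case, and each is repeated $d$ times. In the L-K basis the energies are $\lambda_j\xi_j$, where the $\xi_j$ are independent $\chi^2_d$ variables, again halved in the complex case.

## SECTION III. ENTROPY-MINIMIZING PROPERTY FOR FINITE SAMPLES

**Theorem 1.** For the Gaussian samples of section II, for every $N\ge1$ and every complete orthonormal set $\psi$,

$$E\,e^{\beta T(\psi)}\ \ge\ E\,e^{\beta T(\phi)}\qquad\text{for all }\beta>0, \tag{5}$$

$$E\,S_\alpha(\psi)\ \ge\ E\,S_\alpha(\phi)\qquad\text{for all }0<\alpha\le\infty. \tag{6}$$

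The value $+\infty$ is allowed. If $H$ has finite dimension and $\psi$ does not diagonalize $G$, then eq 5 is strict whenever its right side is finite, and eq 6 is strict for every $\alpha<\infty$.

As $N\to\infty$, $p_i$ tends almost surely to $\langle G\psi_i,\psi_i\rangle/\operatorname{tr}G$. In finite dimension the limit of eq 6 with $\alpha=1$ is therefore theorem 1 of ref 1. That theorem involves only $G$, so the Gaussian assumption loses nothing in the limit.

The part played by the H-theorem in ref 1 is played here by the following inequality. It is proved in Appendix I, and its equality condition in Appendix II.

**Theorem 2.** Let $X=(X_1,\dots,X_n)$ be a centered Gaussian vector in $(\mathbb R^d)^n$. Suppose that its covariance $\Gamma$ has eigenvalues $\mu_1\ge\dots\ge\mu_n\ge0$, each repeated $d$ times. Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $u:[0,\infty)\to\mathbb R$ be continuous. If $u$ is concave, then

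$$E\exp\sum_{i=1}^n u(|X_i|^2)\ \ge\ \prod_{j=1}^n E\exp u(\mu_j|g|^2). \tag{7}$$

If $u$ is convex, the reverse inequality holds. In either case, if $u$ is bounded above and not affine, equality holds exactly when $\Gamma$ is block diagonal and its $d\times d$ blocks are multiples of the identity.

**Proof of theorem 1.** We first prove eq 5 when $H$ has finite dimension $n$. There is a real random variable $\zeta$, with a totally skewed stable law of index 1, such that

$$E\,e^{-\zeta z}=e^{\beta z\log z}\qquad(z\ge0). \tag{8}$$

Indeed, take an infinitely divisible law with Lévy measure $\beta s^{-2}ds$ on $(0,\infty)$ and no Gaussian part. The logarithm of its Laplace transform vanishes at $0$ and has second derivative $\beta/z$. A choice of drift gives eq 8.

Since $T=Z\log Z-\sum_i z_i\log z_i$, eq 8 yields

$$e^{\beta T}=E_\zeta\exp\sum_i u_\zeta(z_i),\qquad u_\zeta(z)=-\beta z\log z-\zeta z. \tag{9}$$

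Each $u_\zeta$ is continuous, concave, bounded above and not affine. Apply theorem 2 for each value of $\zeta$, and integrate. This gives eq 5 and its strictness.

In infinite dimension, the eigenvalues $\lambda_j^{(n)}$ of $G_n$, followed by zeros, increase to $\lambda_j$. Regard eq 3 as a function of the sequence of energies. Discarding the energies with $i>n$ cannot increase any of its terms. The finite-dimensional result therefore gives

$$E\,e^{\beta T(\psi)}\ \ge\ E\,e^{\beta T(z_1,\dots,z_n)}\ \ge\ E\,e^{\beta T(\lambda_1^{(n)}\xi_1,\dots,\lambda_n^{(n)}\xi_n)}.$$

The terms of the last $T$ are nonnegative and converge to those of $T(\phi)$. Fatou's lemma proves eq 5.

Next let $\alpha\ne1,\infty$, and put $C(\psi)=\sum_i z_i^\alpha$. For $s>0$, the function $u(z)=-sz^\alpha$ is concave if $\alpha>1$ and convex if $\alpha<1$. Theorem 2 gives

$$E\,e^{-sC(\psi)}\ge E\,e^{-sC(\phi)}\quad(\alpha>1),\qquad E\,e^{-sC(\psi)}\le E\,e^{-sC(\phi)}\quad(\alpha<1). \tag{10}$$

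In infinite dimension this follows by using $G_n$ and passing to the limit, since the truncated costs on both sides increase to the full costs. Now

$$S_\alpha=\frac{\log C-\alpha\log Z}{1-\alpha},\qquad \log C=\int_0^\infty\left(e^{-s}-e^{-sC}\right)\frac{ds}{s}. \tag{11}$$

Some $z_i$ is a positive multiple of a $\chi^2_d$ variable, and $EZ<\infty$. Hence $\log Z$ and the negative part of $\log C$ are integrable, and we may take the expectation inside the integral. Eq 6 follows from eq 10. So does its strictness in finite dimension, because $u$ is bounded above and not affine.

As $\alpha\downarrow1$, $S_\alpha$ increases to $S_1$. As $\alpha\uparrow\infty$, it decreases to $S_\infty$, and $S_2$ is integrable. These limits give eq 6 for the two remaining orders. Strictness for $\alpha=1$ is shown in Appendix II. This completes the proof.

Eq 5 concerns the weighted entropy $ZS_1$. We do not claim the corresponding inequality for $S_1$ itself.

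## SECTION IV. COST-MINIMIZING PROPERTY

Bases are often compared through an additive cost, as in the best-basis method of Coifman and Wickerhauser (ref 9):

$$C_\eta(\psi)=\sum_i\eta(z_i). \tag{12}$$

Common concave choices of $\eta(z)$ are $-z\log z$, $z^\alpha$ with $0<\alpha<1$, $\log(1+z/\delta)$ and $\min(z,\delta)$. The last cost is the least possible value of the squared truncation error plus $\delta$ times the number of retained basis functions, when these are chosen after the sample has been seen.

**Theorem 3.** Consider the Gaussian samples of section II, and let $\eta$ be continuous and concave on $[0,\infty)$. If $H$ has infinite dimension, assume also that $\eta$ is nondecreasing and $\eta(0)=0$. Then for every $\psi$ and every real $\beta\neq0$,

$$\frac1\beta\log E\,e^{\beta C_\eta(\psi)}\ \ge\ \frac1\beta\log E\,e^{\beta C_\eta(\phi)}. \tag{13}$$

**Proof.** Apply theorem 2 to $u=\beta\eta$, which is concave for $\beta>0$ and convex for $\beta<0$. In infinite dimension use $G_n$. The truncated costs increase to the full costs, so monotone convergence applies if $\beta>0$, and bounded convergence if $\beta<0$. This completes the proof.

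The comparison of mean costs, which majorization provides, corresponds to $\beta\to0$. The other values of $\beta$ govern the two tails. If $C_1,C_2,\dots$ are independent copies of a finite cost $C$, Cramér's theorem states that

$$\lim_{M\to\infty}\frac1M\log P(C_1+\dots+C_M\ge Ms)=-\sup_{\beta\ge0}\left(\beta s-\log E\,e^{\beta C}\right). \tag{14}$$

Thus, for every budget $s$, the probability that a long run of samples exceeds its budget has its fastest exponential decay in the L-K basis. By eq 5, the same holds for the cost $T$. Applying eq 14 to $-C_\eta$ shows that the probability of staying within the budget has its slowest exponential decay in the L-K basis.

## SECTION V. EXAMPLES

**An ensemble for which theorem 1 fails.** Let a signal in $\mathbb R^2$ take the four values $(\pm\sqrt{0.6},\pm\sqrt{0.4})$ with equal probability, and let $N=1$. Then $Z=1$, and the coordinate basis is the L-K basis. In it every signal has $p=(0.6,0.4)$, so $S_1\approx0.67$. After a rotation through $45^\circ$, every signal has the energies $\frac12\pm\sqrt{0.24}$, so $S_1\approx0.06$. Some assumption on the law of the signals is therefore necessary.

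**Gaussian mixtures.** Suppose that the covariance is drawn at random, once for the whole sample, from a family diagonalized by one basis $\phi$. By conditioning, the inequalities in eq 5, eq 6 and eq 13 remain true. For $N=1$ this includes finite-dimensional signals whose L-K coefficients are independent Laplace variables.

**The cube.** Let $A$ be any real symmetric matrix, with eigenvalues $b_1,\dots,b_n$. Choose $k>\max_j b_j$, and apply theorem 2 with $d=1$, $\Gamma=\frac12(kI-A)^{-1}$ and $u(z)=kz-M(z-1)_+$. The normalizing constants on the two sides cancel. Letting $M\to\infty$ gives

$$\int_{[-1,1]^n}e^{x\cdot Ax}\,dx\ \ge\ \prod_{j=1}^n\int_{-1}^1e^{b_jt^2}\,dt. \tag{15}$$

Two known theorems are limits of eq 15. Let $L$ be a subspace, and let $P$ be the projection onto $L^\perp$. Taking $A=-sP$ and $s\to\infty$ gives Vaaler's theorem (ref 5): the section $L\cap[-1,1]^n$ has volume at least $2^{\dim L}$. Next let $A_0$ be positive semidefinite and supported on $L$. Take $A=s(A_0-MP)$, and let first $s$ and then $M$ tend to infinity. This gives the theorem of Ball and Prodromou (ref 10): the section contains a point with $x\cdot A_0x\ge\operatorname{tr}A_0$.

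## APPENDIX I. PROOF OF THEOREM 2

We may assume $\Gamma\ne0$. Until the last step we also assume that $u$ is bounded above. For $\tau>0$ and $y\in\mathbb R^d$, define $u_\tau$ by

$$\exp u_\tau(|y|^2)=E\exp u(|y+\sqrt\tau\,g|^2). \tag{16}$$

For $d=1$ the first lemma is essentially contained in a theorem of Pinelis (ref 11), which extends one of Hall, Kanter and Perlman (ref 12). We give a proof for every $d$. Its first half is the classical log-concavity of normalized moments.

**Lemma 1.** The function $u_\tau$ is smooth on $[0,\infty)$. If $u$ is concave then $u_\tau''\le0$, and if $u$ is convex then $u_\tau''\ge0$. The inequality is strict everywhere unless $u$ is affine.

**Proof.** We treat concave $u$. For convex $u$ all the comparisons are reversed. Let $\gamma_p$ denote a gamma variable of shape $p$ and scale 1. The Poisson expansion of the noncentral $\chi^2$ law gives

$$\exp u_\tau(2\tau t)=e^{-t}F(t),\qquad F(t)=\sum_{m\ge0}a_m\frac{t^m}{m!},\qquad a_m=E\exp u(2\tau\gamma_{m+d/2}).$$

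The $a_m$ are positive and bounded, so $F$ is entire.

Put $p=m+d/2$. For two independent gamma variables, their sum $\gamma$ is independent of the fraction $\theta$ contributed by the first. Hence $a_ma_{m+2}$ and $a_{m+1}^2$ are both expectations of

$$\exp\left[u(2\tau\gamma\theta)+u(2\tau\gamma(1-\theta))\right], \tag{17}$$

with $\gamma$ of shape $2p+2$. The law of $\theta$ is $\mathrm{Beta}(p,p+2)$ in the first case and $\mathrm{Beta}(p+1,p+1)$ in the second.

Eq 17 is a nonincreasing function of $|\theta-\frac12|$, so we may symmetrize the first law about $\frac12$. Its density with respect to the second is then proportional to $\theta/(1-\theta)+(1-\theta)/\theta$, which increases strictly with $|\theta-\frac12|$. Chebyshev's inequality for oppositely ordered functions gives

$$a_ma_{m+2}\le a_{m+1}^2. \tag{18}$$

If $u$ is not affine, eq 17 is not constant in $\theta$ for large $\gamma$, and eq 18 is strict.

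Next,

$$t^2(FF''-F'^2)=\frac12\sum_{i,j\ge0}\frac{a_ia_j\,t^{i+j}}{i!\,j!}\left[(i-j)^2-(i+j)\right]. \tag{19}$$

Fix $i+j$. The bracket has mean zero under the binomial weights, and it increases with $|i-j|$. By eq 18, $a_ia_j$ is nonincreasing in $|i-j|$. Chebyshev's inequality shows that every coefficient in eq 19 is nonpositive. The coefficient of $t^2$ is $a_0a_2-a_1^2$, which is negative if $u$ is not affine. Thus $(\log F)''\le0$ on $[0,\infty)$, strictly in that case. This proves the lemma.

For $y\in(\mathbb R^d)^n$, put

$$V(y,\tau)=\sum_{i=1}^n u_\tau(|y_i|^2),\qquad c=c(\tau)=2u_\tau'(0).$$

The function $e^V$ solves the heat equation. Therefore

$$\partial_\tau V=\tfrac12\left(\Delta V+|\nabla V|^2\right),\qquad \partial_\tau u_\tau(0)=\tfrac12\,dc. \tag{20}$$

The Hessian of $V$ is block diagonal, with blocks $2u_\tau'(|y_i|^2)I+4u_\tau''(|y_i|^2)\,y_iy_i^{\mathsf T}$. By lemma 1,

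$$\nabla^2V\preceq cI\quad(u\text{ concave}),\qquad \nabla^2V\succeq cI\quad(u\text{ convex}). \tag{21}$$

We shall also use

$$Q(y,\tau)=V(y,\tau)+\frac{|y|^2}{2\tau}=\log E\exp\sum_i\left[u(\tau|g_i|^2)+\frac{y_i\cdot g_i}{\sqrt\tau}\right], \tag{22}$$

where the $g_i$ are independent copies of $g$. This is the logarithmic Laplace transform of a symmetric measure with a positive density. Thus $Q$ is even in $y$, has a positive definite Hessian, and tends to infinity with $|y|$.

Let $L\subset(\mathbb R^d)^n$ be a subspace of dimension $rd$. For $x\in L$, define

$$W_L(x,\tau)=\begin{cases}\displaystyle\min_{h\perp L}\left[V(x+h,\tau)+\frac{|h|^2}{2\tau}\right]&\text{in the concave case},\\[2ex] V(x,\tau)&\text{in the convex case}.\end{cases} \tag{23}$$

**Lemma 2.** The function $w=\exp[W_L-(n-r)u_\tau(0)]$ is smooth on $L\times(0,\infty)$. In the concave case it satisfies

$$\partial_\tau w\le\tfrac12\Delta_Lw, \tag{24}$$

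where $\Delta_L$ is the Laplacian of $L$. In the convex case it satisfies the reverse inequality.

**Proof.** Write $W=W_L$ and $q=(n-r)d=\dim L^\perp$. By eq 20, eq 24 is equivalent to

$$2\partial_\tau W\le\Delta_LW+|\nabla_LW|^2+qc. \tag{25}$$

In the convex case, eq 21 gives $\Delta V\ge\Delta_LV+qc$. Also $|\nabla V|\ge|\nabla_LV|$. The reverse of eq 25 now follows from eq 20.

In the concave case,

$$W(x,\tau)=\min_{h\perp L}Q(x+h,\tau)-\frac{|x|^2}{2\tau}.$$

The minimizer $h$ exists and is unique. By the implicit function theorem it is smooth in $(x,\tau)$. Evaluate all derivatives of $V$ and $Q$ at $y=x+h$. The first-order condition gives $\nabla_{L^\perp}V=-h/\tau$, and also $\nabla_LW=\nabla_LV$. Consequently

$$2\partial_\tau W=\Delta V+|\nabla V|^2-\frac{|h|^2}{\tau^2}=\Delta V+|\nabla_LW|^2. \tag{26}$$

The purpose of the minimum in eq 23 is this cancellation of the part of the gradient orthogonal to $L$.

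It remains to compare the Laplacians. Write $K=\nabla^2Q$ in blocks with respect to $L\oplus L^\perp$. The Hessian of $\min_hQ$ is the Schur complement

$$K_L=K_{11}-K_{12}K_{22}^{-1}K_{21},$$

which is positive definite. The matrix

$$R=K-\begin{pmatrix}K_L&0\\0&0\end{pmatrix}=\begin{pmatrix}K_{12}\\K_{22}\end{pmatrix}K_{22}^{-1}\begin{pmatrix}K_{21}&K_{22}\end{pmatrix}$$

has rank $q$. By eq 21, $0\preceq R\preceq K\preceq(c+1/\tau)I$. Hence

$$\operatorname{tr}R\le q\,(c+1/\tau). \tag{27}$$

It follows that

$$\Delta_LW=\operatorname{tr}K_L-\frac{rd}{\tau}=\Delta V+\frac q\tau-\operatorname{tr}R\ \ge\ \Delta V-qc.$$

Together with eq 26, this gives eq 25 and proves the lemma.

**Proof of eq 7.** Choose an orthonormal eigenbasis of $\Gamma$ in order of decreasing eigenvalues. Let $L_r$ be the span of its first $rd$ vectors, and put $\mu_{n+1}=0$. Let $X^\tau$ be centered Gaussian with covariance $(\Gamma-\tau I)_+$, the positive part of $\Gamma-\tau I$. For positive $\tau\in[\mu_{r+1},\mu_r]$, this vector lies in $L_r$, and we define

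$$J_r(\tau)=E\exp\Big[W_{L_r}(X^\tau,\tau)-\sum_{j=1}^n u_{\max(\mu_j,\tau)}(0)\Big]. \tag{28}$$

Define $J_0(\mu_1)$ by the same formula. Suppose first that $u$ is concave. We make three observations.

(i) *Each $J_r$ is nonincreasing.* Let $0<\sigma<\tau$ lie in $[\mu_{r+1},\mu_r]$, and let $B$ be an independent standard Brownian motion in $L_r$. Then $X^\sigma$ has the law of $X^\tau+B_{\tau-\sigma}$. By lemma 2 and Itô's formula, the process $w(x+B_s,\tau-s)$, $0\le s\le\tau-\sigma$, is a local submartingale. It is bounded, since $W_{L_r}\le V\le n\sup u$. Hence

$$w(x,\tau)\le E\,w(x+B_{\tau-\sigma},\sigma).$$

The sum in eq 28 is $(n-r)u_\tau(0)$ plus a constant. Averaging over $x=X^\tau$ gives $J_r(\tau)\le J_r(\sigma)$.

(ii) *If $\mu_r>0$, then $J_r(\mu_r)\ge J_{r-1}(\mu_r)$.* Indeed, $X^{\mu_r}$ lies in $L_{r-1}$. On that subspace $W_{L_{r-1}}\le W_{L_r}$, because its minimum is taken over a larger set.

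(iii) *$J_0(\mu_1)=1$.* Here $X^{\mu_1}=0$, and the even convex function $Q$ has its minimum $n\,u_{\mu_1}(0)$ at the origin.

Let $m$ be the number of positive $\mu_j$. These observations give $J_m(\tau)\ge1$ for $0<\tau\le\mu_m$. On the other hand, $W_{L_m}\le V$, so by eq 16

$$J_m(\tau)\le\frac{E\exp\sum_i u(|X_i^\tau+\sqrt\tau\,g_i|^2)}{\prod_jE\exp u(\max(\mu_j,\tau)|g|^2)}, \tag{29}$$

with the $g_i$ independent of $X^\tau$. The function $e^u$ is bounded and continuous. As $\tau\downarrow0$, the right side of eq 29 therefore tends to the ratio of the two sides of eq 7. This ratio is at least 1.

If $u$ is convex, (i) is reversed, (ii) and eq 29 become equalities, and (iii) is unchanged. The ratio is then at most 1.

Finally we remove the assumption that $u$ is bounded above. For concave $u$, apply the result to $\min(u,M)$ and let $M\uparrow\infty$.

For convex $u$, let $\ell=\lim_{z\to\infty}u(z)/z$. If $\ell>1/(2\mu_1)$, the right side of eq 7 is infinite and there is nothing to prove. Otherwise $u(z)-\ell z$ is convex and nonincreasing, and so is bounded above. For $\varepsilon>0$ put $b=\ell-\varepsilon$. Weighting the law of $X$ by $e^{b|X|^2}$ changes its covariance to $\Gamma(I-2b\Gamma)^{-1}$ and its total mass to $\det(I-2b\Gamma)^{-1/2}$. The same weight produces the same eigenvalues and the same constant on the right side of eq 7. The bounded case thus gives the result for $u(z)-\varepsilon z$. Let $\varepsilon\downarrow0$ and use monotone convergence. This completes the proof.

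## APPENDIX II. DISCUSSION OF THE EQUALITY CONDITIONS

**Equality in theorem 2.** Let $u$ be bounded above and not affine. If $\Gamma$ is block diagonal with scalar blocks, equality is clear. Suppose that it is not. Call a sum of some of the $n$ factors of $(\mathbb R^d)^n$ a coordinate subspace. If $P_r$ is the projection onto $L_r$, then

$$\Gamma=\sum_{r=1}^n(\mu_r-\mu_{r+1})P_r.$$

So there is an $r$ with $\mu_r>\mu_{r+1}$ for which $L=L_r$ is not a coordinate subspace. No nonempty open subset of $L$ is then covered by the finitely many coordinate subspaces of dimension $rd$.

Fix $\tau\in(\mu_{r+1},\mu_r)$. We claim that the inequality of lemma 2 is strict at some $x\in L$. By lemma 1, the $i$-th block of $\nabla^2V(y)$ has $c$ as an eigenvalue only if $y_i=0$.

In the convex case, equality at $x$ forces $\nabla^2V-cI$ to vanish on $L^\perp$. At least $n-r$ blocks of $x$ then vanish, so $x$ lies in a coordinate subspace of dimension $rd$. This cannot hold for every $x\in L$.

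In the concave case, equality at $x$ forces equality in eq 27. Then $R$, and hence $K$, has at least $q$ eigenvalues equal to $c+1/\tau$. So at least $n-r$ blocks of $y=x+h$ vanish. The $i$-th block of $\nabla Q(y)$ is a multiple of $y_i$, so $\nabla Q(y)$ lies in a coordinate subspace of dimension $rd$. But $\nabla Q(y)$ is the gradient of the function $x\mapsto\min_hQ(x+h,\tau)$ on $L$, whose Hessian $K_L$ is invertible. Its values therefore fill an open subset of $L$. Again equality cannot hold for every $x$, and the claim is proved.

By continuity, the inequality is strict on a nonempty open subset of $L\times(\mu_{r+1},\mu_r)$. Brownian motion has a positive density on $L$. Hence the drift term of Itô's formula in observation (i) has nonzero expectation over a suitable time interval. Thus $J_r$ is not constant, and the ratio of the two sides of eq 7 differs from 1.

**Strictness of eq 6 for $\alpha=1$.** In finite dimension, this one case reduces directly to Watanabe's theorem. Write $\eta(z)=-z\log z$. Then

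$$S_1=\log Z+\int_0^\infty e^{-sZ}\sum_i\eta(z_i)\,ds.$$

Fubini's theorem applies, since $\sum_i|\eta(z_i)|/Z\le|\log Z|+\log n$. The weight $e^{-sZ}$ changes the covariance to $\Gamma(I+2s\Gamma)^{-1}$. For the vectors of section II, this matrix has scalar diagonal blocks $\sigma_i(s)I$, and eigenvalues $\mu_j(s)=\mu_j/(1+2s\mu_j)$. Also $E\,\eta(\sigma|g|^2)-d\,\eta(\sigma)$ is linear in $\sigma$, and $\sum_i\sigma_i(s)=\sum_j\mu_j(s)$. Therefore

$$E\,S_1(\psi)-E\,S_1(\phi)=d\int_0^\infty\frac{\sum_i\eta(\sigma_i(s))-\sum_j\eta(\mu_j(s))}{\det(I+2s\Gamma)^{1/2}}\,ds. \tag{30}$$

The $\sigma_i(s)$ and $\mu_j(s)$ are the diagonal entries and the eigenvalues of a matrix that is a strictly increasing function of $G$. By theorem 1 of ref 1 and its equality condition, the numerator is positive unless $\psi$ diagonalizes $G$.
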